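# Local and high-confidence estimation under left-truncation without knowing the truncation law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response with an arbitrary, possibly functional, covariate is observed only when it is at least as large as an independent variable with unknown law $G$. This happens with probability $\tau>0$. We prove that the Lynden-Bell estimator with one added to each risk set, computed from $k$ observations, reproduces the law of the observed covariate–response pair with expected chi-square divergence at most $(1-\tau)/((k+1)\tau)$. No further assumption is needed, and the constant is asymptotically minimax.

We deduce that any family of procedures designed for a known truncation law and $n$ observations can be run on $(1+\varepsilon)n$ observations without knowing $G$, uniformly over $\tau\ge\tau_0$. An error bound that fails with probability $\delta$ is preserved up to an arbitrarily small additive term, and then fails with probability $O(\delta^c+e^{-cn})$, where $c=c(\varepsilon,\tau_0)>0$. A bound on the maximal risk for a bounded loss is preserved up to $o(1)$ if the procedures use only a region whose probability, and whose average share of the responses above the truncation time, tend to zero. Both results apply to the functional local linear relative error estimator. An example shows that neither the loss in the exponent nor the condition on the share can be removed.

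**Keywords:** Truncated data; Lynden-Bell estimator; Adaptive estimation; Functional regression; Relative error; Almost complete convergence.

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62N02, 62B15.

## 1 Introduction

This work starts from the prediction of a positive response $Y$ from a functional covariate $X$ by the relative error regression operator

$$R(x)=\frac{\mathbb E[Y^{-1}\mid X=x]}{\mathbb E[Y^{-2}\mid X=x]}.\tag{1.1}$$

The triple $(X,Y,T)$ is recorded only when $Y\ge T$, where $T$ is independent of $(X,Y)$ and has distribution function $G$.

Altendji [1] estimates $R$ by a local linear fit weighted by the inverse of the Lynden-Bell estimator $G_n$. In the proofs of that paper, $1/G_n$ is cancelled against the truncated density inside expectations. This treats the data as if they had been truncated by $G_n$ itself, which is not justified. It does, however, suggest a question that concerns every estimator at once. *Is there an estimate $\hat G$ such that the data can be treated as a sample truncated by the known law $\hat G$?*

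We show that there is, using a separate pilot sample (Theorems 3.1 and 3.2). We then convert procedures that need $G$ into procedures that do not. If the observation probability is bounded below, the conversion costs an arbitrarily small fraction of extra data. It preserves bounds on the maximal risk of local procedures, for bounded losses and under an upper-tail condition (Theorem 3.6). It also preserves error bounds that hold with high probability (Theorem 4.1). Hence exact constants carry over, and not only rates. We assume no continuity, no gap between the supports of $T$ and $Y$, and no integrability of $1/G(Y)$.

The product-limit estimator is due to Lynden-Bell (1971). Woodroofe (1985) proved root-$n$ convergence for the estimator of the response distribution $F$ when $\int dF/G<\infty$, and showed that it can fail otherwise. We refer to Keiding and Gill (1990), Lai and Ying (1991) and Stute and Wang (2008) for the later limit theory. Information on $G$ does improve root-$n$ estimation (Wang, 1989), and sharp nonparametric constants are available for a known selection function (Efromovich, 2004). Unknown deterministic truncation of a parametric family is a different model; see Lee et al. (2024).

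For functional local linear estimation with complete data, see Barrientos-Marin et al. (2010) and Chahad et al. (2017). For truncated regression, see Ould-Saïd and Lemdani (2006) and Altendji et al. (2018). In that literature the effect of estimating $G$ is bounded for one estimator at a time, typically with $G(Y)$ bounded away from zero. We know of no earlier result that covers arbitrary procedures with a negligible loss of sample size.

Several of our tools are classical. Adding one to the risk sets appears in Stute and Wang (2008), and the reversed-time hazard calculation follows the viewpoint of Keiding and Gill (1990). Theorem 3.1 is an analogue of the chi-square bound for Laplace's add-one rule (Kamath et al., 2015). We also use a small pilot sample as in Bickel (1982), medians over blocks as in Nemirovsky and Yudin (1983), rejection sampling, and the optimistic choice within a confidence set that is familiar from bandit problems.

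Section 2 describes the model and the estimator. Section 3 contains the chi-square inequality and the pointwise results. Section 4 treats high-confidence bounds, including uniform almost complete convergence. The proofs are in the Appendix.

## 2 The model and its estimator

**Notations.** Let $\mathcal F$ be any measurable space, and let $P$ be the law of $(X,Y)$ on $\mathcal Z=\mathcal F\times\mathbb R$. A *truncation law* is the distribution function of a variable in $[-\infty,\infty)$. For a bounded measurable function $w\ge0$ of $y$ with $\int w\,dP>0$, put

$$P_w(dx,dy)=\frac{w(y)\,P(dx,dy)}{\int w\,dP}.$$

We assume that $\tau=\int G\,dP>0$, and we condition on the number of recorded triples. These are then i.i.d. The pair $(X_i,Y_i)$ has law $P_G$, and given this pair $T_i$ has distribution function $G(\cdot\wedge Y_i)/G(Y_i)$.

We write $\chi^2(Q\|Q')=\int(dQ/dQ'-1)^2dQ'$, with the value $\infty$ unless $Q\ll Q'$. Total variation distance is denoted by $\mathrm{TV}$, and $0/0=0$.

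**The estimation of the truncation law.** Given $k$ recorded triples, let

$$N(t)=\#\{i:T_i\le t\le Y_i\},\qquad \nu(t)=\#\{i:T_i=t\},$$

and define

$$\hat G(y)=\prod_{t>y}\Big(1-\frac{\nu(t)}{N(t)+1}\Big).\tag{2.1}$$

This is a strictly positive truncation law. The Lynden-Bell estimator has $N(t)$ in place of $N(t)+1$.

**The local linear technique.** Suppose that $\mathcal F$ carries a semi-metric $d$ and that $Y>0$. If the truncation law is known to be $H$, the local linear relative error estimator $\hat R_H(x)$ is the intercept $a$ obtained by minimizing

$$\sum_{i=1}^n\frac{(Y_i-a-b\,\beta(X_i,x))^2}{H(Y_i)\,Y_i^2}\,K\big(h^{-1}d(X_i,x)\big)\tag{2.2}$$

over $(a,b)$. Here $\beta$ is a known function with $\beta(x,x)=0$, and the kernel $K$ is supported in $[0,1)$.

**Local procedures.** For a measurable set $B\subset\mathcal Z$, the *masked* version of $Z=(X,Y)$ equals $Z$ if $Z\in B$, and a fixed extra symbol otherwise. Its law is written $Q^B$ when $Z$ has law $Q$. A procedure is *$B$-local* if it depends only on the masked observations. For example, $\hat R_H(x)$ is local for $B=B(x,h)\times\mathbb R$, where $B(x,h)$ is the ball of radius $h$.

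We measure the size of $B$ by

$$\eta_{P,G}(B)=P(B)+\int P(B\mid Y\ge t)\,dG(t).\tag{2.3}$$

This is a measure of mass at most $2$, absolutely continuous with respect to $P$. Thus, **for every fixed $(P,G)$, $\eta_{P,G}(B)\to0$ whenever $P(B)\to0$.**

**Oracle procedures.** A statistical problem consists of a class $\mathcal P$ of laws, a class $\mathcal G$ of truncation laws, and a loss $\ell(\cdot,P)\ge0$ on some action space. A pair $(P,H)\in\mathcal P\times\mathcal G$ is *admissible* if $\int H\,dP>0$.

An *oracle* is a family $(\Psi_H)_{H\in\mathcal G}$ of possibly randomized procedures based on $n$ pairs $(X_i,Y_i)$. It has no need of the $T_i$, which can be simulated once $H$ is known. Its guarantee is described by a function $r:\mathcal G\to[0,\infty)$.

We take $\mathcal G$ and $r$ to be Borel for weak convergence, $\ell(\cdot,P)$ to be measurable, and $\Psi_H$ to be jointly measurable in $H$ and its inputs. The procedures that we construct are then universally measurable.

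## 3 Main results of pointwise estimation

### 3.1 Properties of the estimated truncation law

The first two theorems need no assumption beyond the model.

**Theorem 3.1.** *For every $P$, every $G$ with $\tau>0$ and every $k\ge0$,*

$$\mathbb E\,\chi^2(P_G\|P_{\hat G})\le\frac{1-\tau}{(k+1)\,\tau}.\tag{3.1}$$

*Moreover, for every $\tau_0\in(0,1)$,*

$$\lim_{k\to\infty}k\,\inf_{\tilde G}\ \sup_{(P,G):\,\tau\ge\tau_0}\mathbb E\,\chi^2(P_G\|P_{\tilde G})=\frac{1-\tau_0}{\tau_0},\tag{3.2}$$

*where the infimum is over all estimators based on $k$ triples.*

For a distribution on $s$ points, Laplace's rule has chi-square risk at most $(s-1)/(k+1)$. In this sense the whole function $G$ costs no more than $(1-\tau)/\tau$ real parameters. Only a small part of this cost falls on a small region.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every $(P,G)$ with $\tau>0$, every measurable $B$ and all $n,k\ge1$,*

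$$\mathbb E\,\mathrm{TV}\Big((P_G^B)^{\otimes n},(P_{\hat G}^B)^{\otimes n}\Big)\le\frac C{\tau^3}\left(\sqrt{\frac{n\,\eta_{P,G}(B)}k}+\frac1k\right).\tag{3.3}$$

If $(P,G)$ is fixed and $P(B_n)\to0$, the right side tends to zero for a suitable $k=o(n)$. No test can then distinguish the masked sample, asymptotically, from one that was really truncated by $\hat G$. In particular, a local test or confidence set that is valid for every known truncation law remains asymptotically valid when $\hat G$ is substituted.

The two theorems rest on the following lemmas. Put

$$\psi(z)=z+z^{-1}-2,\qquad S(z)=P_G(G(Y)\ge z).$$

**Lemma 3.3.** *On a suitable probability space, $\hat G=\Gamma\circ G$ for a random nondecreasing function $\Gamma:[0,1]\to(0,1]$ such that, for $0<u\le v\le1$,*

$$\mathbb E\,\psi\Big(\frac{v\,\Gamma(u)}{u\,\Gamma(v)}\Big)\le\frac1{k+1}\int_u^v\frac{dz}{z^2S(z)},\qquad \mathbb E\,\frac{\Gamma(0)}{\Gamma(v)}\le\frac1{(k+1)v}.$$

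Call $y_0$ an *anchor* if $P_G(Y\le y_0)\ge1/4$ and $P_G(Y\ge y_0)\ge1/4$. Since $P_G(Y\le y_0)\le G(y_0)/\tau$, every anchor satisfies $G(y_0)\ge\tau/4$.

**Lemma 3.4.** *Let $y_0$ be a nonrandom anchor, and put $g=G/G(y_0)$ and $\hat g=\hat G/\hat G(y_0)$. Then, for every measurable $B$,*

$$\mathbb E\int_B\frac{(g-\hat g)^2}{\hat g}\,dP\le\frac{256\,\eta_{P,G}(B)}{(k+1)\,\tau^3}.$$

**Lemma 3.5.** *Let $q,w\ge0$ be bounded, with positive $P$-integrals $m_q,m_w$, and with $q=0$ wherever $w=0$. Put $\Delta(B)=\int_B(q-w)^2w^{-1}dP$. Then*

$$\chi^2(P_q^B\|P_w^B)\le\frac3{m_q^2}\Big(m_w\Delta(B)+\Delta(\mathcal Z)\int_Bw\,dP\Big).$$

### 3.2 Assumptions

Substituting $\hat G$ does not by itself give the oracle's accuracy. The estimate need not belong to $\mathcal G$, and $r(\hat G)$ need not be close to $r(G)$. The next theorem overcomes both difficulties without any continuity of $r(H)$ or $\Psi_H$ in $H$.

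**(H1)** The loss takes values in $[0,1]$. For every admissible $(P,H)$, the expectation of $\ell(\Psi_H,P)$ under $P_H^{\otimes n}$ is at most $r(H)$.

**(H2)** There is a set $B$ such that every $\Psi_H$ is $B$-local.

**(H3)** For some $\eta\in(0,1/2]$, we have $\eta_{P,H}(B)\le\eta$ for every admissible $(P,H)$.

The leading example is $\Psi_H=\hat R_H(x)$, with any $[0,1]$-valued function of the normalized error as the loss. Write $\phi_x(h)=P(X\in B(x,h))$. Then

$$\eta_{P,H}(B)\le\phi_x(h)+\int\min\Big\{1,\frac{\phi_x(h)}{P(Y\ge t)}\Big\}\,dH(t).$$

If $P(Y\ge t\mid X\in B(x,h))\le\kappa P(Y\ge t)$ for all $t$, then $\eta_{P,H}(B)\le(1+\kappa)\phi_x(h)$ for every $H$. So (H3) places no restriction on how fast $H$ vanishes at small responses, which are the responses that the relative error weights most heavily.

### 3.3 The result

**Theorem 3.6.** *Let $\varepsilon,\tau_0\in(0,1)$. There are constants $c,C>0$, depending only on $\varepsilon$ and $\tau_0$, with the following property. Under (H1)–(H3), there is a procedure $\Psi$ based on $\lceil(1+\varepsilon)n\rceil$ triples, and not depending on $G$, such that*

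$$\mathbb E\,\ell(\Psi,P)\le r(G)+C\sqrt{\eta\log(1/\eta)}+Ce^{-cn}\tag{3.4}$$

*for every $(P,G)\in\mathcal P\times\mathcal G$ with $\tau\ge\tau_0$.*

A single procedure thus meets the oracle's guarantee at all these $G$ simultaneously. Its construction uses an odd integer $L$, a tolerance $\xi>0$, and an integer $D=D(\varepsilon,\tau_0)$ given by Lemma 3.7. Put

$$\alpha=\varepsilon\tau_0^2/100,\qquad k=\lfloor\varepsilon n/(4L)\rfloor.$$

1. **Pilot.** Among the first $kL$ responses, let $y_0$ be the $\lceil kL/2\rceil$-th smallest and $y_1$ the $DL$-th largest. Compute (2.1) on each of $L$ further blocks of size $k$, obtaining $\hat G_1,\dots,\hat G_L$. Let $\bar g$ be the pointwise median of the functions $\hat g_l=\hat G_l/\hat G_l(y_0)$.

2. **Selection.** Let $\mathcal C$ be the set of truncation laws $H$ with $H(y_0)\ge\tau_0/4$ for which $g_H=H/H(y_0)$ satisfies
$$|\bar g(y)-g_H(y)|\le\alpha g_H(y)+2D/k\quad\text{for all }y\le y_1.\tag{3.5}$$
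Choose $H\in\mathcal C\cap\mathcal G$ with $r(H)\le\inf_{\mathcal C\cap\mathcal G}r+\xi$.

3. **Thinning.** Keep each remaining observation independently with probability
$$p_H(Y_i)=\min\{1,\,(1-\alpha)g_H(Y_i)/\bar g(Y_i)\}.$$

4. **Output.** Apply $\Psi_H$ to the first $n$ pairs kept. If there are fewer than $n$, or if $\mathcal C\cap\mathcal G$ is empty, return a fixed action.

The band (3.5) has fixed relative width, so the selected $H$ need not even be consistent. Thinning corrects this. Wherever $p_H<1$, the weight of the retained observations is proportional to $H\cdot G/\bar g$. Its relative error comes from $\bar g$ alone, whichever $H$ was selected.

**Lemma 3.7.** *There are an integer $D$ and constants $c_1,C_1>0$, depending only on $\varepsilon$ and $\tau_0$, with the following property. Let $L\le c_1n$, let $\tau\ge\tau_0$, and let $B$ be measurable. With probability at least $1-C_1e^{-c_1L}$, we have $G\in\mathcal C$ and, for all $H\in\mathcal C$,*

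$$\int p_H\,dP_G\ge1-\frac\varepsilon8,\qquad \chi^2\big(P_{p_HG}^B\|P_H^B\big)\le\frac{C_1L}n\big(\eta_{P,G}(B)+\eta_{P,H}(B)\big).\tag{3.6}$$

**Corollary 3.8.** *Suppose that (H1)–(H3) hold for each $n$, with guarantees $r_n$ and with $\eta_n\to0$. Then there are procedures based on $n+o(n)$ triples, not depending on $G$, whose risk is at most $r_n(G)+o(1)$. For every $\tau_0>0$, this holds uniformly over the admissible pairs with $\tau\ge\tau_0$.*

## 4 Uniform almost complete convergence

An estimator of $R$ on a whole set $S_{\mathcal F}\subset\mathcal F$ is generally not local. Its guarantees usually hold with probability close to one, and this can replace locality.

### 4.1 Assumptions

We need only the following condition.

**(U1)** There is $\delta\in(0,1)$ such that, for every admissible $(P,H)$, the event $\ell(\Psi_H,P)>r(H)$ has probability at most $\delta$ under $P_H^{\otimes n}$.

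The loss and the procedures are arbitrary. For example, one may take $\Psi_H=\hat R_H$ with the loss $\sup_{x\in S_{\mathcal F}}|\hat R_H(x)-R(x)|$.

### 4.2 The result

**Theorem 4.1.** *Let $\varepsilon,\tau_0\in(0,1)$. There are constants $c,C>0$, depending only on $\varepsilon$ and $\tau_0$, with the following property. Under (U1), for every $\xi>0$, there is a procedure $\Psi$ based on $\lceil(1+\varepsilon)n\rceil$ triples, and not depending on $G$, such that*

$$\mathbb P\big(\ell(\Psi,P)>r(G)+\xi\big)\le C(\delta^c+e^{-cn})\tag{4.1}$$

*for every $(P,G)\in\mathcal P\times\mathcal G$ with $\tau\ge\tau_0$.*

The procedure is that of Section 3.3, and the proof uses Lemma 3.7 with $B=\mathcal Z$.

**Corollary 4.2.** *Suppose that (U1) holds for each $n$, with $r=r_n$ and $\delta=\delta_n$.*

*(a) Exact constants. Suppose that $\delta_n\to0$ and $r_n(H)=A(H)v_n$, where $v_n>0$ and $v_{n'}/v_n\to1$ whenever $n'/n\to1$. Then there are procedures $\Psi_n$ based on $n$ triples, not depending on $G$, such that for every admissible $(P,G)$ and every $\zeta>0$,*

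$$\mathbb P\big(\ell(\Psi_n,P)>(A(G)+\zeta)v_n\big)\to0.$$

*(b) Almost complete convergence. Fix $\varepsilon$ and $\tau_0$, and suppose that $\delta_n=O(n^{-s})$ with $cs>1$. For any $\xi_n>0$ and every admissible $(P,G)$ with $\tau\ge\tau_0$, the procedures $\Psi_n$ of Theorem 4.1 satisfy*

$$\sum_n\mathbb P\big(\ell(\Psi_n,P)>r_n(G)+\xi_n\big)<\infty.$$

The last result shows what cannot be improved.

**Proposition 4.3.** *There is an absolute constant $c_0>0$ with the following property. For $\tau_0\in(0,1/2]$, $m\ge1$ and $n\ge2m$, there are classes $\mathcal P=\{P^{(0)},P^{(1)}\}$ and $\mathcal G=\{G_0,G_1\}$, and a set $B$, such that:*

- *all four pairs have $\tau\ge\tau_0$ and $P(B)\le m/n$;*
- *a $B$-local oracle identifies $P$ from $n$ observations with error probability at most $e^{-c_0m}$;*
- *every procedure based on $2n$ triples and not depending on $G$ errs with probability at least $\frac12e^{-4\tau_0m}$ for some pair.*

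Taking $m$ large, $\tau_0=m^{-2}$ and $n\to\infty$ shows that $\eta_{P,H}(B)$ cannot be replaced by $P(B)$ in (H3). Letting $m\to\infty$ with $\tau_0$ fixed and $n/m\to\infty$ shows that the exponent $c$ in (4.1) cannot exceed $4\tau_0/c_0$.

## 5 Appendix. Proofs of the main results

Let $G^{-1}(u)=\inf\{t:G(t)\ge u\}$. For $0<u<1$ and real $y$, we have $G^{-1}(u)\le y$ if and only if $u\le G(y)$.

**Proof.** (Lemma 3.3)

*Step 1: the uniform scale.* Put $V_i=G(Y_i)$, which is positive almost surely. Given the pairs $(X_i,Y_i)$, draw independent variables $U_i$, uniform on $(0,V_i)$, and set $T_i=G^{-1}(U_i)$. The triples then have the required law. Define

$$M(z)=\#\{i:U_i\le z\le V_i\},\qquad \Gamma(u)=\prod_{i:\,U_i>u}\frac{M(U_i)}{M(U_i)+1}.$$

List the indices with $T_i=t$ by decreasing $U_i$. The corresponding values of $M(U_i)$ are $N(t),N(t)-1,\dots,N(t)-\nu(t)+1$. Their factors therefore multiply to $1-\nu(t)/(N(t)+1)$. Since $T_i>y$ exactly when $U_i>G(y)$, we obtain $\hat G=\Gamma\circ G$.

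*Step 2: two expectations.* Let $\Phi(z)$ be a bounded measurable function of $z$, $(V_j)_j$ and $(U_j\vee z)_j$. Then

$$\mathbb E\sum_{i:\,u<U_i\le v}\Phi(U_i)=\int_u^v\mathbb E[\Phi(z)M(z)]\,\frac{dz}z.\tag{5.1}$$

To see this, fix $i$ and condition on all the $V_j$ and on the $U_j$ with $j\ne i$. On $\{U_i\le z\}$, the variable $\Phi(z)$ takes a value $\Phi_i(z)$ that does not depend on $U_i$. The contribution of $i$ to either side is then $V_i^{-1}\int_u^v\Phi_i(z)\mathbf 1_{\{z\le V_i\}}dz$.

Fix $v$ and put $\rho(z)=v\Gamma(z)/(z\Gamma(v))$ on $[u,v]$. Both $\rho$ and $1/\rho$ are bounded, because $2^{-k}\le\Gamma\le1$. Separating continuous variation from jumps gives

$$\rho(u)-1=\int_u^v\rho(z)\frac{dz}z-\sum_{u<U_i\le v}\frac{\rho(U_i)}{M(U_i)+1},$$

$$\frac1{\rho(u)}-1=-\int_u^v\frac{dz}{z\rho(z)}+\sum_{u<U_i\le v}\frac1{\rho(U_i)M(U_i)}.$$

Both $\rho(z)$ and $M(z)$ have the form required in (5.1). Applying it to $\rho/(M+1)$ and to $\mathbf 1_{\{M>0\}}/(\rho M)$ yields

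$$\mathbb E\rho(u)-1=\int_u^v\mathbb E\Big[\frac{\rho(z)}{M(z)+1}\Big]\frac{dz}z,\qquad \mathbb E\frac1{\rho(u)}-1=-\int_u^v\mathbb E\Big[\frac{\mathbf 1_{\{M(z)=0\}}}{\rho(z)}\Big]\frac{dz}z\le0.\tag{5.2}$$

*Step 3: a counting bound.* For $0\le z\le v$, let

$$A=\#\{i:U_i\le v,\ V_i\ge z\},\qquad J=\#\{i:z<U_i\le v\}.$$

Then $M(z)=A-J$. At the $j$-th largest of the points $U_i\in(z,v]$, we have $M(U_i)\le A-j+1$. Hence

$$\frac{\Gamma(z)}{\Gamma(v)}\le\prod_{j=1}^J\frac{A-j+1}{A-j+2}=\frac{M(z)+1}{A+1}.$$

The variable $A$ is binomial with parameters $k$ and

$$p=\mathbb E\big[\mathbf 1_{\{V_1\ge z\}}\min(1,v/V_1)\big]\ge vS(z).$$

Since $\mathbb E(A+1)^{-1}\le1/((k+1)p)$, it follows that

$$\mathbb E\,\frac{\Gamma(z)}{\Gamma(v)(M(z)+1)}\le\frac1{(k+1)vS(z)}.$$

Inserting this in (5.2) and adding the two relations proves the first inequality of the lemma. The second is the case $z=0$, where $M(0)=0$ and $S(0)=1$. □

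**Proof.** (Theorem 3.1)

Let $V,V'$ be independent copies of $G(Y)$ under $P_G$, independent of the sample. Write $\mathbb E'$ for expectation over them, and put $\pi=P(G(Y)=0)$. Then

$$1+\chi^2(P_G\|P_{\hat G})=\frac1{\tau^2}\int\hat G\,dP\int\frac{G^2}{\hat G}\,dP=\Big(\mathbb E'\frac{\Gamma(V)}V+\frac{\pi\Gamma(0)}\tau\Big)\,\mathbb E'\frac{V'}{\Gamma(V')}.$$

By symmetry between $V$ and $V'$,

$$\chi^2(P_G\|P_{\hat G})=\mathbb E'\Big[\mathbf 1_{\{V<V'\}}\,\psi\Big(\frac{V'\Gamma(V)}{V\Gamma(V')}\Big)\Big]+\frac\pi\tau\,\mathbb E'\frac{V'\Gamma(0)}{\Gamma(V')}.$$

Apply Lemma 3.3 and Tonelli's theorem. Because $\mathbb P(V<z\le V')=\mathbb P(V<z)S(z)$, the factor $S(z)$ cancels, and

$$(k+1)\,\mathbb E\,\chi^2(P_G\|P_{\hat G})\le\int_0^1\frac{\mathbb P(V<z)}{z^2}\,dz+\frac\pi\tau=\mathbb E'\frac1V-1+\frac\pi\tau.$$

Since $\mathbb E'[1/V]=(1-\pi)/\tau$, this proves (3.1) and the upper bound in (3.2).

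For the lower bound, let $X$ be constant and let $Y,T\in\{1,2\}$, with $G(1)=\gamma\in(0,1)$. Choose $P$ so that $P_G(Y=1)=1/2$. The pair $(Y,T)$ then takes the values $(1,1),(2,1),(2,2)$ with probabilities $1/2,\ \gamma/2,\ (1-\gamma)/2$, and

$$\frac{1-\tau}\tau=\frac{1-\gamma}{2\gamma}.$$

The Fisher information for $\log\gamma$ is $I=\gamma/(2(1-\gamma))$. An estimator with finite loss has $\tilde\gamma=\tilde G(1)/\tilde G(2)>0$, and

$$\chi^2(P_G\|P_{\tilde G})=\tfrac14\psi(\tilde\gamma/\gamma)\ge\tfrac14(\log\tilde\gamma-\log\gamma)^2.$$

This multinomial model is differentiable in quadratic mean. By the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), $k$ times the maximal mean squared error for $\log\gamma$ over any neighbourhood has lower limit at least $1/I$. Hence the lower limit in (3.2) is at least $1/(4I)=(1-\tau)/\tau$ for every $\tau\in(\tau_0,1)$. Let $\tau\downarrow\tau_0$. □

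**Proof.** (Lemma 3.4)

Put $u_0=G(y_0)$, so that $u_0\ge\tau/4$ and $S(u_0)\ge1/4$. Fix $y$, put $u=G(y)$, and let

$$e(y)=(k+1)\,\mathbb E\big[(g(y)-\hat g(y))^2/\hat g(y)\big].$$

When $u>0$, the variable in brackets equals $g\,\psi(\hat g/g)$. We apply Lemma 3.3, using $\psi(z)=\psi(1/z)$.

If $u=0$, then $e(y)\le1/u_0\le4/\tau$.

If $0<u\le u_0$, then $e(y)\le(u/u_0)\cdot4/u\le16/\tau$.

If $u>u_0$, note that for $u_0<z<1$,

$$S(z)\ge\frac z\tau\,P(G(Y)\ge z)\ge\frac14P(Y\ge G^{-1}(z)).$$

Therefore

$$e(y)\le\frac1{u_0^3}\int_{u_0}^u\frac{dz}{S(z)}\le\frac{256}{\tau^3}\int_{t\le y}\frac{dG(t)}{P(Y\ge t)}.$$

Integrating these bounds over $B$ and using Tonelli's theorem gives the result. □

**Proof.** (Lemma 3.5)

The likelihood ratio is $\Lambda=dP_q/dP_w=(m_w/m_q)(q/w)$. The Cauchy–Schwarz inequality gives $(m_q-m_w)^2\le m_w\Delta(\mathcal Z)$. Moreover,

$$\chi^2(P_q\|P_w)=\frac{m_w^2}{m_q^2}\operatorname{Var}_{P_w}(q/w)\le\frac{m_w\Delta(\mathcal Z)}{m_q^2}.$$

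Writing $\Lambda-1=(m_w/m_q)(q/w-1)+(m_w-m_q)/m_q$, we obtain

$$\int_B(\Lambda-1)^2dP_w\le\frac{2m_w}{m_q^2}\big(\Delta(B)+\Delta(\mathcal Z)P_w(B)\big).$$

The extra symbol contributes

$$\frac{(P_q(B)-P_w(B))^2}{1-P_w(B)}=\frac{\operatorname{Cov}_{P_w}(\Lambda,\mathbf 1_B)^2}{1-P_w(B)}\le\chi^2(P_q\|P_w)\,P_w(B).$$

Add the two contributions and use $m_wP_w(B)=\int_Bw\,dP$. □

**Proof.** (Theorem 3.2)

Take a median of $Y$ under $P_G$ as anchor. Apply Lemma 3.5 with $q=g$ and $w=\hat g$. We have $\tau\le m_q\le4$, $g\le4/\tau$ and $\hat g\le2g+(g-\hat g)^2/\hat g$.

On the event $\{\Delta(\mathcal Z)\le1\}$, it follows that $m_w\le9$ and $\int_Bw\,dP\le8P(B)/\tau+\Delta(B)$. On that event,

$$\chi^2(P_G^B\|P_{\hat G}^B)\le\frac3{\tau^2}\Big(10\Delta(B)+\frac8\tau\Delta(\mathcal Z)P(B)\Big).$$

By Lemma 3.4, the right side has expectation at most $C\tau^{-6}\eta_{P,G}(B)/k$, and $\mathbb P(\Delta(\mathcal Z)>1)\le512/(\tau^3k)$.

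The Kullback–Leibler divergence is at most $\chi^2$, so Pinsker's inequality gives

$$\mathrm{TV}(Q^{\otimes n},Q'^{\otimes n})\le\sqrt{n\chi^2(Q\|Q')/2}.\tag{5.3}$$

Jensen's inequality now yields (3.3). □

**Proof.** (Lemma 3.7)

Here $c,C$ denote positive constants that depend only on $\varepsilon$ and $\tau_0$. We fix $D$ in Step 2. By taking $c_1$ small afterwards, we may assume that $k$ exceeds any given such constant. In particular $k\ge4D$, so that $y_0\le y_1$, and $1/k\le8L/(\varepsilon n)$.

*Step 1: the sample quantiles.* Represent the first $kL$ responses as quantile transforms of uniform variables. By Chernoff's inequality, with probability at least $1-4e^{-cL}$, the median of these uniforms lies in $[1/4,3/4]$ and their $DL$-th largest lies in $[1-2D/k,\,1-D/(2k)]$. On this event $y_0$ is an anchor, and

$$P_G(Y\ge y_1)\ge\frac D{2k},\qquad P_G(Y>y_1)\le\frac{2D}k.$$

Since $G\ge\tau/4$ to the right of $y_0$, we also have

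$$P(Y>y_1)\le8D/k.\tag{5.4}$$

We condition on such $y_0,y_1$, and put $u_0=G(y_0)$, $u_1=G(y_1)$ and $g=g_G$. Thus $u_0\ge\tau_0/4$, $S(u_0)\ge1/4$ and $S(u_1)\ge D/(2k)$.

*Step 2: one block.* Call block $l$ *good* if

$$|\hat g_l-g|\le\alpha g+2D/k\quad\text{on }(-\infty,y_1],\tag{5.5}$$

and if, for both $A=B$ and $A=\mathcal Z$,

$$\int_A\frac{(g-\hat g_l)^2}{\hat g_l}\,dP\le\frac{32\cdot256}{\tau_0^3}\,\frac{\eta_{P,G}(A)}k.\tag{5.6}$$

By Lemma 3.4 and Markov's inequality, (5.6) fails with probability at most $1/16$.

For (5.5), take the function $\Gamma$ of this block and put $\gamma(u)=u_0\Gamma(u)/\Gamma(u_0)$, so that $\hat g_l=\gamma(G)/u_0$. Let $\theta=\alpha/3$ and $z_j=u_1(1+\theta)^{-j}$ for $0\le j\le J$, where $J$ is the first index with $z_J\le u_0D/k$. Then $z_J\ge u_0D/(2k)$. Lemma 3.3 gives

$$\mathbb E\,\psi\big(\gamma(z_j)/z_j\big)\le\begin{cases}4/(kz_j)&\text{if }z_j\le u_0,\\ 2/(Du_0)&\text{if }z_j>u_0.\end{cases}$$

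The bounds of the first kind form a geometric sum of at most $16/(Du_0\theta)$. There are at most $1+\log(4/\tau_0)/\log(1+\theta)$ bounds of the second kind. So the total is at most $C/D$, with $C$ independent of $D$.

Now $|z-1|>\theta$ implies $\psi(z)\ge\theta^2/2$. We can therefore fix $D$ so that, with probability at least $15/16$,

$$|\gamma(z_j)-z_j|\le\theta z_j\quad\text{for all }j\le J.$$

By monotonicity of $\gamma$, this gives $|\gamma(u)-u|\le\alpha u$ on $[z_J,u_1]$ and $|\gamma(u)-u|\le2z_J$ on $[0,z_J]$. Dividing by $u_0$ proves (5.5). Each block is thus good with probability at least $7/8$.

*Step 3: the median.* The blocks are independent. By Hoeffding's inequality, at least $3L/4$ of them are good, except with probability $e^{-L/32}$. We work on this event.

The median $\bar g$ then satisfies (5.5), so $G\in\mathcal C$. For fixed $y$, the function $s\mapsto(g(y)-s)^2/s$ decreases up to $g(y)$ and increases afterwards. Its value at $\hat g_l(y)$ is therefore at least its value at $\bar g(y)$ for at least half of the blocks, and hence for at least $L/4$ good blocks. Thus

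$$\frac{(g-\bar g)^2}{\bar g}\le\frac4L\sum_{l\text{ good}}\frac{(g-\hat g_l)^2}{\hat g_l},$$

and (5.6) gives

$$\int_A\frac{(g-\bar g)^2}{\bar g}\,dP\le\frac{C\,\eta_{P,G}(A)}k,\qquad A\in\{B,\mathcal Z\}.\tag{5.7}$$

*Step 4: thinning.* The rest of the proof is deterministic. Fix any $H\in\mathcal C$, and put

$$w=g_H,\qquad \lambda=(1-\alpha)^{-1}\le2,\qquad w_0=\min(w,\lambda\bar g),\qquad q=\lambda p_Hg=w_0\,g/\bar g.$$

Both $g$ and $w$ are at most $4/\tau_0$, and $q=0$ wherever $w=0$. Splitting $q-w$ at $w_0$ gives

$$\frac{(q-w)^2}w\le\frac{2w_0^2(g-\bar g)^2}{w\,\bar g^2}+\frac{2(w-w_0)^2}w\le\frac{4(g-\bar g)^2}{\bar g}+2(w-\lambda\bar g)_+.$$

By (3.5) and the monotonicity of $\bar g$,

$$(w-\lambda\bar g)_+(y)\le4D/k+(w(y)-w(y_1))_+\quad\text{for all }y.$$

By Tonelli's theorem and (5.4),

$$\int_A(w(y)-w(y_1))_+\,dP=\frac1{H(y_0)}\int_{t>y_1}P(A\cap\{Y\ge t\})\,dH(t)\le\frac{32D}{\tau_0k}\,\eta_{P,H}(A).$$

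Together with (5.7), these bounds show that

$$\Delta(A):=\int_A\frac{(q-w)^2}w\,dP\le\frac Ck\big(\eta_{P,G}(A)+\eta_{P,H}(A)\big),\qquad A\in\{B,\mathcal Z\}.\tag{5.8}$$

*Step 5: normalization.* Let $m_q,m_w,m_g$ be the $P$-integrals of $q,w,g$. We have $m_w\le4/\tau_0$, $m_g=\tau/u_0\ge\tau_0$, and

$$|m_q-m_w|\le\sqrt{m_w\Delta(\mathcal Z)}\le Ck^{-1/2}.$$

Both $g$ and $w$ satisfy (3.5), so $|w-g|\le8\alpha/\tau_0+4D/k$ on $(-\infty,y_1]$. With (5.4), this gives $|m_q-m_g|\le8\alpha/\tau_0+Ck^{-1/2}$. Hence, for $k$ large,

$$\int p_H\,dP_G=(1-\alpha)\frac{m_q}{m_g}\ge1-\frac{9\alpha}{\tau_0^2}-\frac C{\sqrt k}\ge1-\frac\varepsilon8.$$

In particular $m_q\ge\tau_0/2$, and so $m_w>0$. Finally, $P_q=P_{p_HG}$, $P_w=P_H$ and $\int_Bw\,dP\le4P(B)/\tau_0$. Lemma 3.5 and (5.8) now give the second inequality in (3.6). □

**Proof.** (Theorems 3.6 and 4.1)

By right-continuity, (3.5) need only be checked at $y_1$ and at the rationals below it. So the relation $H\in\mathcal C\cap\mathcal G$ is Borel in $H$ and the pilot values $(Y_i,T_i)$. A nonnegative Borel function on a Borel subset of a product of Polish spaces admits a universally measurable $\xi$-minimizer along its nonempty sections (Bertsekas and Shreve, 1978, Proposition 7.50). This justifies the selection step.

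Condition on a pilot sample in the event of Lemma 3.7. Since $G\in\mathcal C\cap\mathcal G$, the selected law satisfies

$$r(H)\le r(G)+\xi.$$

The pair $(P,H)$ is admissible, because $m_w>0$ in the preceding proof.

The pilot uses $2kL\le\varepsilon n/2$ triples, so at least $(1+\varepsilon/2)n$ remain. By (3.6), the expected number kept is at least $(1+\varepsilon/4)n$. By Hoeffding's inequality, fewer than $n$ are kept with probability at most $e^{-cn}$. Given that at least $n$ are kept, the first $n$ are i.i.d. with law $Q=P_{p_HG}$.

*Theorem 3.6.* Under (H1) and (H2), the risk of $\Psi_H$ under $Q^{\otimes n}$ is at most $r(H)+\mathrm{TV}((Q^B)^{\otimes n},(P_H^B)^{\otimes n})$. By (H3), (3.6) and (5.3),

$$\mathbb E\,\ell(\Psi,P)\le r(G)+\xi+\sqrt{C_1L\eta}+C_1e^{-c_1L}+e^{-cn}.$$

Take $\xi=\eta$, and let $L$ be the largest positive odd integer not exceeding $\min\{c_1n,\,1+c_1^{-1}\log(1/\eta)\}$. This gives (3.4). If no such integer exists, then $n$ is bounded and (3.4) is trivial for large $C$.

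*Theorem 4.1.* Take $B=\mathcal Z$, so that $\chi^2(Q\|P_H)\le4C_1L/n$. By (U1) and the Cauchy–Schwarz inequality, the probability under $Q^{\otimes n}$ that $\ell(\Psi_H,P)>r(H)$ is at most

$$\sqrt{\delta\,\big(1+\chi^2(Q\|P_H)\big)^n}\le\sqrt\delta\,e^{2C_1L}.$$

Therefore

$$\mathbb P\big(\ell(\Psi,P)>r(G)+\xi\big)\le\sqrt\delta\,e^{2C_1L}+C_1e^{-c_1L}+e^{-cn}.$$

Let $L$ be the largest positive odd integer not exceeding $\min\{c_1n,\,\log(1/\delta)/(8C_1)\}$. The first term is then at most $\delta^{1/4}$, and (4.1) follows. If no such integer exists, then $n$ or $1/\delta$ is bounded and (4.1) is trivial for large $C$. □

**Proof.** (Corollaries 3.8 and 4.2)

For each integer $j\ge2$, apply the theorems with $\varepsilon=\tau_0=1/j$.

For Corollary 3.8, choose an increasing sequence $n_j$ such that the remainder in (3.4) is at most $1/j$ for $n\ge n_j$. Use the $j$-th procedure when $n_j\le n<n_{j+1}$. Then $j\to\infty$ with $n$, which proves the claim.

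For Corollary 4.2(a), apply Theorem 4.1 to the oracle with sample size $n'=\lfloor n/(1+1/j)\rfloor$, taking $\xi=v_n/j$. This uses at most $n$ triples. For fixed $j$, the bound (4.1) tends to zero, so we may again let $j\to\infty$ slowly. Every admissible pair eventually has $\tau\ge1/j$. With probability tending to one, the loss is then at most

$$A(G)v_{n'}+v_n/j=(A(G)+o(1))v_n.$$

Part (b) follows by summing (4.1). □

**Proof.** (Proposition 4.3)

Let $Y,T\in\{1,2\}$, $X=Y$, $B=\{X=2\}$ and $\phi=m/n\le1/2$. For $i=0,1$, put $G_i(1)=\gamma_i=2^i\tau_0$. Let the odds of $\{Y=2\}$ under $P^{(i)}$ be $\gamma_i\phi/(1-\phi)$. Then $\tau\ge\tau_0$ and $P^{(i)}(B)\le\phi$.

Under $(P^{(j)},G_i)$, the odds of $B$ in the observed law are $(\gamma_j/\gamma_i)\,\phi/(1-\phi)$. An oracle that knows $G_0$ must distinguish the success probability $\phi$ from one of at least $4\phi/3$. An oracle that knows $G_1$ must distinguish $\phi$ from one of at most $2\phi/3$. By Chernoff's inequality, thresholding the number of observations in $B$ at $7m/6$, respectively $5m/6$, errs with probability at most $e^{-c_0m}$.

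Under $(P^{(i)},G_i)$, the pair $(Y,T)$ takes the values $(1,1),(2,1),(2,2)$ with probabilities $1-\phi,\ \phi\gamma_i,\ \phi(1-\gamma_i)$. These two laws are at total variation distance $\phi\tau_0\le1/4$. Samples of size $2n$ from them can therefore be coupled to coincide with probability

$$(1-\phi\tau_0)^{2n}\ge e^{-4\tau_0m}.$$

The two error probabilities of any procedure sum to at least this amount. □
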